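\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Tr}{Tr}

\title{Subspace-Search Elimination with Polylogarithmic Memory:\\ a Universal Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drori and Taylor showed that a dual certificate for $N$ steps of a conjugate gradient method with exact subspace searches yields a fixed-step method with the same worst-case guarantee. That method depends on the function class and, in general, stores all past gradients. We prove that every certificate can be compressed, at the price of a factor $1+\eta$ in the number of iterations and an additive error $\varepsilon$. On functions that grow at most quadratically, its guarantee is then attained by a) a fixed-step method that stores $O(\eta^{-1}\log N\log(NS/\varepsilon))$ vectors, where $S$ is the size of the certificate, and b) a method that searches a subspace of that dimension and is the same for all classes and all certificates. When the initial sublevel set is bounded, the searches can be removed, and a single black-box method attains every certified guarantee with $N$ times a polylogarithmic number of oracle calls. The results extend to classes without interpolation conditions, provided they are closed under orthogonal sums. Without this closure, matching $N$ conjugate gradient steps can require $\Omega(N^2/\log^2N)$ calls.
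\end{abstract}

\section{Introduction}

First-order methods are used on large convex problems because their iterations are cheap and they store few vectors. Worst-case analysis in the black-box model~\cite{NY83} counts only oracle calls. A method designed by optimizing a worst-case bound therefore has no evident reason to be cheap in other respects, and it is tied to the class of functions for which it was designed.

The subspace-search elimination procedure of Drori and Taylor~\cite{DT20} is a case in point. It starts from the greedy first-order method (GFOM), which minimizes the objective over the span of all past gradients. Their main theorem \cite[Theorem~4 and Corollary~1]{DT20} turns any dual feasible point of the performance estimation problem for GFOM into a family of methods with the same guarantee. Under a nondegeneracy condition, the family contains a fixed-step method. Two limitations remain. First, this method uses all past gradients. Short recurrences are derived in~\cite{DT20} for two classes and observed numerically for a third. Second, GFOM meets its guarantees on all classes at once, and elimination loses this property. The universal method of \cite[Section~4.3]{DT20} covers two classes, and its construction needs further search directions for each class that is added.

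We remove both limitations, for all certificates and with an arbitrarily small loss. The starting point is that a certificate is an inequality that holds for any $N$ points. It can thus be applied to a random subsequence of a slightly longer run. Averaging over a suitable random arithmetic progression makes its coefficients smooth, whatever they were. Smooth coefficients see the past only through a few moments, and these moments do not depend on the certificate.

\subsection{Related works}

\subsubsection{Links with computer-assisted design}
Performance estimation is due to Drori and Teboulle~\cite{DTe14}, and was made exact by Taylor, Hendrickx and Glineur~\cite{THG17}. It has led to exactly optimal methods with constant memory for smooth convex~\cite{KF16} and smooth strongly convex functions~\cite{TD23,Dro26}. The procedure of~\cite{DT20} has since been used for functions with a quadratic upper bound~\cite{GTD22} and for inexactly smooth functions~\cite{ZG26}. In these works, short recurrences are found class by class.

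The closest general study of memory is by Vernimmen, Glineur, Goujaud and Taylor~\cite{VGGT26}. They compute the least memory that implements a given matrix of step sizes, and show that it equals $\lfloor N/2\rfloor$ for almost every matrix. We keep the guarantee and allow the method to change. To our knowledge, no sublinear memory bound was known for general certificates.

\subsubsection{Links with subspace-search and universal methods}
Low-dimensional searches go back to Nemirovski and Yudin; see~\cite{NZ05}. The choice of the stored directions matters: Kuruzov, Dorofeev and Gasnikov~\cite{KDG26} exhibit choices for which exact searches fail to accelerate on strongly convex functions. Universal and restarted methods~\cite{Nes15,RG22,JTZ26} adapt to the parameters of given smoothness and growth conditions, with analyses specific to these conditions. The universal methods below adapt to every class on which GFOM has a certificate.

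\subsubsection{Links with kernel compression}
Polynomial moments over blocks whose length grows with the distance are the basis of fast multipole methods~\cite{GR87}. Geometric partitions of the past are also used in fast convolution~\cite{LS02} and in streaming~\cite{DGIM02}. Such techniques require a smooth kernel, and our contribution is the averaging that produces one. We also borrow the accuracy certificates of Nemirovski, Onn and Rothblum~\cite{NOR10} and, for the lower bound, the sample compression argument of Littlestone and Warmuth~\cite{LW86}.

\subsection{Paper organization and main contributions}
Section~\ref{sec:def} defines certificates and recalls the result of~\cite{DT20}. Section~\ref{sec:comp} proves our main result, the compression theorem (Theorem~\ref{thm:main}). Section~\ref{sec:methods} derives three methods from it: a fixed-step method with polylogarithmic memory, a universal method with searches of polylogarithmic dimension, and a universal method that uses only oracle calls. Section~\ref{sec:general} replaces interpolation conditions by closure under orthogonal sums, and shows that elimination can have a nearly quadratic cost without it. Section~\ref{sec:ccl} discusses the limits of the results.

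\subsection{Notations}
We use the Euclidean inner product and norm, and the spectral norm for matrices. The minimum of $f$ is $f_*$, and $x_*$ is a minimizer. Throughout, coordinates are translated so that \emph{the starting point is $x_0=0$}.

\section{Basic definitions}\label{sec:def}

\begin{definition}
An \emph{input} is a nonconstant convex function $f:\R^d\to\R$, for some $d$, that attains its minimum. A \emph{sample} of length $N$ of $f$ is a family $(x_i,g_i)_{i=0}^N$ with $x_0=0$, arbitrary points $x_1,\dots,x_N$, and $g_i\in\partial f(x_i)$. It is \emph{$\delta$-greedy} if
\[
|\inner{g_i}{g_j}|\le\delta\quad(0\le j<i\le N),\qquad
|\inner{g_i}{x_j}|\le\delta\quad(1\le j\le i\le N).
\]
\end{definition}

GFOM takes for $x_i$ a minimizer of $f$ on $\operatorname{span}\{g_0,\dots,g_{i-1}\}$, and for $g_i$ a subgradient orthogonal to this span. Its runs are $0$-greedy samples.

\begin{definition}
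A \emph{certificate} of length $N\ge1$ and value $\omega$ for a nonempty class $\cI$ of inputs is a pair of real arrays $(\beta,\gamma)$ such that every sample of length $N$ of every $f\in\cI$ satisfies
\begin{equation}\label{eq:cert}
f(x_N)-f_*\le\omega+\sum_{i=1}^N\Big\langle g_i,\ \sum_{j=0}^{i-1}\beta_{i,j}g_j+\sum_{j=1}^{i}\gamma_{i,j}x_j\Big\rangle .
\end{equation}
\end{definition}

This notion contains the setting of~\cite{DT20}. There, $\norm{x_*}\le R$, and the class is described by interpolation conditions $\Tr(A_kG)+a_k^\top F+b_k\le0$. Here $G$ is the Gram matrix of the sample and $x_*$, and $F$ lists the function values.

\begin{proposition}\label{prop:dual}
The arrays $(\beta,\gamma)$ of any feasible point of the program \textup{(dual-PEP-GFOM)} of~\cite{DT20} form a certificate, whose value is the objective value of that point.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the sum in~\eqref{eq:cert}. The feasible point has multipliers $\alpha_k,\tau\ge0$, and its objective value is $\tau R^2-\sum_k\alpha_kb_k$. Pairing its matrix constraint with $G$ and its equality constraint with $F$ gives
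\[
\sum_k\alpha_k\Tr(A_kG)+\Sigma+\tau\norm{x_*}^2\ge0,\qquad \sum_k\alpha_ka_k^\top F=f(x_N)-f_* .
\]
The interpolation conditions now give~\eqref{eq:cert}.
\end{proof}

The main theorem of~\cite{DT20} states that $f(x_N)-f_*\le\omega$ whenever the $N$ inner products in~\eqref{eq:cert} vanish. If all $\gamma_{i,i}$ are nonzero, a fixed-step method achieves this by making their second arguments vanish.

To measure approximation errors we need a scale for the functions. Its constants will enter our complexity bounds only through logarithms.

\begin{definition}
Let $\Delta,H>0$. An input is \emph{$(\Delta,H)$-bounded} if $f(x)-f_*\le\Delta+\frac H2\norm x^2$ for all $x$. The \emph{size} of a certificate, relative to $(\Delta,H)$, is
\[
S=\Delta\Big(2+\sum_{i,j}|\gamma_{i,j}|+H\sum_{i,j}|\beta_{i,j}|\Big).
\]
\end{definition}

All the classes treated in~\cite{DT20} are bounded in this sense. If $\norm{x_*}\le R$, an $M$-Lipschitz input is $(\frac32MR,M/R)$-bounded, and an $L$-smooth input is $(LR^2,2L)$-bounded.

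\begin{lemma}\label{lem:basic}
Consider a sample of a $(\Delta,H)$-bounded input, and put $q_t=\Delta+\inner{g_t}{x_t}$. For all $t$,
\begin{equation}\label{eq:q}
f(x_t)-f_*+\frac{\norm{g_t}^2}{2H}\le q_t .
\end{equation}
Moreover, \eqref{eq:q} implies that, for all $s$ and $t$,
\begin{equation}\label{eq:cross}
q_t\ge0,\qquad |\inner{g_t}{g_s}|\le H(q_s+q_t),\qquad \inner{g_t}{x_s}\le q_s+q_t .
\end{equation}
\end{lemma}

\begin{proof}
For~\eqref{eq:q}, take $y=g_t/H$ in $f(x_t)+\inner{g_t}{y-x_t}\le f(y)\le f_*+\Delta+\frac H2\norm y^2$. The first two claims in~\eqref{eq:cross} follow at once. By convexity, $\inner{g_t}{x_s}\le f(x_s)-f(x_t)+\inner{g_t}{x_t}\le q_s+q_t$.
\end{proof}

\begin{lemma}\label{lem:sign}
Every certificate satisfies $\gamma_{i,i}\ge0$ for $i=1,\dots,N$.
\end{lemma}

\begin{proof}
Fix $f\in\cI$ and $g_0\in\partial f(0)$. Set $(x_j,g_j)=(x_*,0)$ for $j\notin\{0,i\}$. Let $x_i$ maximize $f$ on the ball of radius $r$ about $0$, and let $g_i\in\partial f(x_i)$. Then $\inner{g_i}{y-x_i}\le0$ for all $y$ in the ball, so
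\[
r\norm{g_i}=\inner{g_i}{x_i}\ge f(x_i)-f(0).
\]
This tends to infinity with $r$, because $f$ is convex and nonconstant. Inequality~\eqref{eq:cert} gives $0\le\omega+r\norm{g_i}(\gamma_{i,i}+C/r)$, with $C$ independent of $r$. Hence $\gamma_{i,i}\ge0$.
\end{proof}

\section{Compression of certificates}\label{sec:comp}

From now on we fix an overhead $\eta\in(0,1]$ and an integer precision $p\ge1$, and we put $K=\lceil88/\eta\rceil$.

\subsection{A summary of the past}

A \emph{dyadic interval} is a set $[a2^l,(a+1)2^l)\cap\Z$ with integers $a,l\ge0$. It is \emph{admissible} at time $t\ge1$ if it is a subset $I$ of $\{0,\dots,t-1\}$ with
\[
|I|=1\qquad\text{or}\qquad K|I|\le t-\max I .
\]
The maximal admissible intervals are the \emph{blocks} at time $t$. They partition $\{0,\dots,t-1\}$. A function on this set is a \emph{block polynomial} if, on each block, it is a polynomial of degree less than $p$.

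\begin{definition}
The \emph{summary} at time $t$ of a sequence $(x_s,g_s)$ consists of $g_0$ and the vectors
\[
\sum_{s\in I}s^kg_s,\qquad \sum_{s\in I}s^kx_s\qquad(I\text{ a block at time }t,\ \ 0\le k<p),
\]
with $0^0=1$. Its linear span is denoted by $V_t$.
\end{definition}

\begin{lemma}\label{lem:blocks}
The summary at time $t$ has at most
\[
m_t=1+2p(2K+1)\log_2(2t)
\]
vectors. The summary at time $t+1$ can be computed from it and from $(x_t,g_t)$ with $O(m_t)$ vector operations.
\end{lemma}

\begin{proof}
Let $I$ be a block of length $\ell$, and let $I'\supset I$ be the dyadic interval of length $2\ell$. Since $I'$ is not admissible, $t-\max I'<2K\ell$. Thus $0<t-\max I<(2K+1)\ell$, and there are at most $2K+1$ blocks of each length. At most $\log_2(2t)$ lengths occur.

An admissible interval stays admissible at later times. Hence each block at time $t+1$ is either $\{t\}$ or a union of blocks at time $t$. In the second case its vectors are obtained by addition.
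\end{proof}

\subsection{Random subsequences}

The next lemma is the core of the argument. It involves neither the function nor the certificate.

\begin{lemma}\label{lem:times}
Let $N\ge1$ and $T=\lfloor(1+\eta)N\rfloor+1$. There are random integers
\[
0=t_0<t_1<\dots<t_N<t_{N+1}=T
\]
with the following property. Suppose that $1\le j<i\le N$ or $(j,i)=(N,N+1)$, and let $1\le t\le T$. Then the function
\[
\pi(s)=\Prob(t_j=s,\ t_i=t)
\]
differs by at most $2^{-p}$, at every $s\in\{0,\dots,t-1\}$, from a block polynomial at time $t$.
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform law on the square $[0,1/p]^2$, and let $U\in[0,1]^2$ have the $p$-fold convolution $\nu^{*p}$ as its law. For $1\le i\le N$ and $u\in\R^2$, put
\[
\tau_i(u)=i+\tfrac\eta2(Nu_1+iu_2),\qquad t_i=\lfloor\tau_i(U)\rfloor .
\]
On $[0,1]^2$ we have $\tau_1\ge1$, $\tau_{i+1}-\tau_i\ge1$ and $\tau_N\le(1+\eta)N$. So the times are ordered as required. Let $\tau_{N+1}$ be the constant function $T$.

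If $i\le N$, set $n=i-j$ and $h=\frac2{\eta n}(i/N,-1)$. If $i=N+1$, set $n=N$ and $h=\frac2{\eta n}(1,0)$. In both cases,
\[
\tau_j(u+h)=\tau_j(u)+1,\qquad \tau_i(u+h)=\tau_i(u),\qquad |h_1|+|h_2|\le\frac4{\eta n}.
\]
We also have $t_i-t_j\le2n$. Indeed, in the first case this integer is less than $\frac32n+1$, and in the second it is at most $\eta N+1$.

Regard $\pi$ as a function on $\Z$, and write $\mathsf D\pi(s)=\pi(s)-\pi(s-1)$. Let $\nu_h$ be the translate of $\nu$ by $h$. The two identities above show that $\mathsf D^p\pi(s)$ is the mass that the signed measure $(\nu-\nu_h)^{*p}$ gives to the set
\[
\{u\in\R^2:\ \lfloor\tau_j(u)\rfloor=s,\ \lfloor\tau_i(u)\rfloor=t\}.
\]
These sets are disjoint for different $s$. The total variation norm of $\nu-\nu_h$ is at most $2p(|h_1|+|h_2|)$, and this norm is submultiplicative under convolution. Therefore
\begin{equation}\label{eq:diff}
\sum_{s\in\Z}|\mathsf D^p\pi(s)|\le\Big(\frac{8p}{\eta n}\Big)^p .
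\end{equation}

Consider a block $I=\{a,\dots,a+\ell-1\}$. If $\ell\le p$, or if $\pi$ vanishes on $I$, then $\pi$ is itself a polynomial of degree less than $p$ on $I$. Otherwise some $s\in I$ has $\pi(s)>0$, and admissibility gives
\[
K\ell\le t-\max I\le t-s\le2n .
\]
Let $\hat\pi$ be the polynomial of degree less than $p$ that agrees with $\pi$ at $a,\dots,a+p-1$. Since $\mathsf D^p\hat\pi=0$, summing $p$ times gives
\[
\pi(s)-\hat\pi(s)=\sum_{r=a+p}^{s}\binom{s-r+p-1}{p-1}\mathsf D^p\pi(r),\qquad s\in I .
\]
Each binomial coefficient is at most $\binom{\ell-1}{p-1}\le\binom\ell p\le(e\ell/p)^p$. By~\eqref{eq:diff},
\[
|\pi(s)-\hat\pi(s)|\le\Big(\frac{8e\ell}{\eta n}\Big)^p\le\Big(\frac{16e}{\eta K}\Big)^p\le2^{-p}. \qedhere
\]
\end{proof}

\subsection{The compression theorem}

\begin{theorem}\label{thm:main}
Let $\cI$ be a class of $(\Delta,H)$-bounded inputs with a certificate of length $N$, value $\omega$ and size $S$. Put
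\begin{equation}\label{eq:Teps}
T=\lfloor(1+\eta)N\rfloor+1,\qquad \varepsilon=3T(T+1)\,2^{-p}S .
\end{equation}
Then $\cI$ has a certificate $(\hat\beta,\hat\gamma)$ of length $T$, value $\omega+\varepsilon$ and size at most $3T(T+1)S$ such that, for $t=1,\dots,T$:
\begin{enumerate}
\item $\hat\gamma_{t,t}>0$;
\item the vector
\[
w_t=\sum_{s=0}^{t-1}\hat\beta_{t,s}g_s+\sum_{s=1}^{t-1}\hat\gamma_{t,s}x_s
\]
is a linear combination of the summary vectors at time $t$, with coefficients that depend neither on the input nor on the sample.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Averaging.} Convexity gives $f(x_{N+1})\le f(x_N)+\inner{g_{N+1}}{x_{N+1}-x_N}$. We may therefore extend the given certificate to length $N+1$ by setting $\gamma_{N+1,N+1}=1$ and $\gamma_{N+1,N}=-1$, with all other new entries zero. For the extended arrays, $\sum|\gamma_{i,j}|+H\sum|\beta_{i,j}|=S/\Delta$.

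Take any sample $(x_t,g_t)_{t=0}^T$ of any $f\in\cI$. With the times of Lemma~\ref{lem:times}, the family $(x_{t_i},g_{t_i})_{i=0}^{N+1}$ is again a sample. Apply the extended certificate to it and take expectations:
\begin{equation}\label{eq:avg}
f(x_T)-f_*\le\omega+\sum_{t=1}^T\Big\langle g_t,\ b_tg_0+c_tx_t+\sum_{s=0}^{t-1}\big(B_t(s)g_s+C_t(s)x_s\big)\Big\rangle,
\end{equation}
where
\begin{align*}
b_t&=\sum_{i\ge1}\beta_{i,0}\,\Prob(t_i=t),&
B_t(s)&=\sum_{1\le j<i}\beta_{i,j}\,\Prob(t_j=s,\ t_i=t),\\
c_t&=\sum_{i\ge1}\gamma_{i,i}\,\Prob(t_i=t),&
C_t(s)&=\sum_{1\le j<i}\gamma_{i,j}\,\Prob(t_j=s,\ t_i=t).
\end{align*}
Lemma~\ref{lem:sign} gives $c_t\ge0$.

\emph{Approximation.} Put $\xi=2^{-p}S/\Delta$. By Lemma~\ref{lem:times}, the functions $B_t$ and $C_t$ are within $\xi/H$ and $\xi$, respectively, of block polynomials. Subtracting the constant $\xi$ from the second polynomial, we obtain block polynomials $\hat B_t$ and $\hat C_t$ with
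\[
|B_t-\hat B_t|\le\xi/H,\qquad 0\le C_t-\hat C_t\le2\xi .
\]
The sign of the second error allows us to use the one-sided bound in~\eqref{eq:cross}. For $0\le s<t\le T$,
\[
(B_t-\hat B_t)(s)\,\inner{g_t}{g_s}+(C_t-\hat C_t)(s)\,\inner{g_t}{x_s}\le3\xi(q_s+q_t).
\]
Each index belongs to $T$ such pairs, so the right-hand sides add up to
\[
3\xi T\sum_{t=0}^Tq_t=\varepsilon+3\xi T\sum_{t=1}^T\inner{g_t}{x_t}.
\]
Inserting this in~\eqref{eq:avg} shows that the arrays
\[
\hat\beta_{t,0}=b_t+\hat B_t(0),\qquad
\hat\beta_{t,s}=\hat B_t(s),\quad \hat\gamma_{t,s}=\hat C_t(s)\quad(1\le s<t),\qquad
\hat\gamma_{t,t}=c_t+3\xi T
\]
form a certificate of value $\omega+\varepsilon$. Its diagonal is positive. The second claim holds because $\hat B_t$ and $\hat C_t$ are block polynomials and $x_0=0$.

\emph{Size.} Averaging does not increase the sums of absolute values of the arrays. The later changes add at most $3\xi\cdot\frac12T(T+1)+3\xi T^2$ to $\sum|\gamma|+H\sum|\beta|$. The new size is thus at most
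\[
2\Delta+S+\tfrac92T(T+1)2^{-p}S\le3T(T+1)S,
\]
where we used $2\Delta\le S$, $p\ge1$ and $T\ge2$.
\end{proof}

To obtain a prescribed error $\varepsilon\le S$, it suffices to take $p=\lceil\log_2(3T(T+1)S/\varepsilon)\rceil$. For $N\ge2$, the summary then has
\[
m_T=O\big(\eta^{-1}\log N\,\log(NS/\varepsilon)\big)
\]
vectors. The choice $\eta=1/\log_2N$ gives $T=N+o(N)$ and keeps $m_T$ polylogarithmic.

\section{Elimination with limited memory}\label{sec:methods}

We now describe three ways of using a compressed certificate. In this section, $T$ and $\varepsilon$ are always given by~\eqref{eq:Teps}.

\subsection{A fixed-step method}

\begin{framed}
\noindent\textbf{Compressed fixed-step method}\\[3pt]
Input: $f$, and the certificate $(\hat\beta,\hat\gamma)$ of Theorem~\ref{thm:main}.\\
For $t=1,\dots,T$:\\
\hspace*{2em}choose any $g_{t-1}\in\partial f(x_{t-1})$ and form the summary at time $t$;\\
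\hspace*{2em}set $x_t=-w_t/\hat\gamma_{t,t}$.\\
Output: $x_T$.
\end{framed}

\begin{corollary}\label{cor:fixed}
Under the assumptions of Theorem~\ref{thm:main}, this method satisfies $f(x_T)-f_*\le\omega+\varepsilon$ for every $f\in\cI$. It stores $O(m_T)$ vectors, and each iteration uses one subgradient and $O(m_T)$ vector operations.
\end{corollary}

\begin{proof}
Every term $\inner{g_t}{w_t+\hat\gamma_{t,t}x_t}$ of the compressed certificate vanishes. The cost follows from Lemma~\ref{lem:blocks}.
\end{proof}

Note that the condition $\gamma_{i,i}\neq0$ of \cite[Corollary~1]{DT20} is not needed.

\subsection{A universal method}

The subspace $V_t$ does not depend on the certificate. A search over it therefore serves all certificates at once, and none of them has to be computed.

\begin{framed}
\noindent\textbf{Limited-memory greedy method}\\[3pt]
Input: $f$, $\eta$, $p$. Choose $g_0\in\partial f(0)$.\\
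For $t=1,2,\dots$:\\
\hspace*{2em}form the summary at time $t$ and choose $x_t\in\argmin\{f(x):x\in V_t\}$;\\
\hspace*{2em}choose $g_t\in\partial f(x_t)$ orthogonal to $V_t$.
\end{framed}

As for GFOM, we assume that the minima are attained. A suitable $g_t$ then exists by the optimality conditions.

\begin{corollary}\label{cor:universal}
Run this method on a $(\Delta,H)$-bounded input $f$. For every $N$, every class containing $f$, and every certificate for that class of length $N$, value $\omega$ and size $S$, we have
\[
f(x_T)-f_*\le\omega+\varepsilon .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the class $\{f\}$. Both $w_t$ and $x_t$ belong to $V_t$, so they are orthogonal to $g_t$.
\end{proof}

\begin{remark}
For this method, the growth condition can be dropped. The proof of Theorem~\ref{thm:main} uses it only through~\eqref{eq:q}, at the points of the sample. Along a run we have $\inner{g_t}{x_t}=0$ and $f(x_t)\le f(0)$. If $0$ is not a minimizer, \eqref{eq:q} therefore holds with $\Delta=2(f(0)-f_*)$ and $H=\max_{t\le T}\norm{g_t}^2/\Delta$. With these constants in the definition of $S$, Corollary~\ref{cor:universal} holds for every input.
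\end{remark}

\subsection{A universal method without subspace searches}

Since $V_t$ has small dimension, each search can be replaced by a few cutting-plane steps. We store averages of the query points and of their subgradients, as in~\cite{NOR10}. The oracle may then return any subgradient.

\begin{framed}
\noindent\textbf{Universal black-box method}\\[3pt]
Input: a subgradient oracle for $f$, $\eta$, $p$, and a radius $D$. Query $g_0\in\partial f(0)$, and return $0$ if $g_0=0$.\\
For $t=1,2,\dots$:
\begin{enumerate}
\item Form the summary at time $t$, and put $Q_1=\{y\in V_t:\norm y\le2D\}$.
\item For $l=1,\dots,2p\dim V_t$, query $h_l\in\partial f(y_l)$ at the centroid $y_l$ of $Q_l$, and put
$Q_{l+1}=\{y\in Q_l:\inner{h_l}{y_l-y}\ge0\}$. Leave this loop early if $h_l\perp V_t$.
\item Choose convex weights $\lambda_l$ that minimize $\max_{y\in Q_1}\sum_l\lambda_l\inner{h_l}{y_l-y}$.
\item Set $x_t=\sum_l\lambda_ly_l$ and $g_t=\sum_l\lambda_lh_l$.
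\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:oracle}
Let $f$ be a $(\Delta,H)$-bounded input whose sublevel set $\{f\le f(0)\}$ lies in the ball of radius $D$ about $0$. Assume, after increasing $\Delta$ if necessary, that $HD^2\le\Delta$. For every $N$, every class containing $f$, and every certificate for that class of length $N$, value $\omega$ and size $S$, the method satisfies
\[
f(x_T)-f_*\le\omega+145\,\varepsilon .
\]
It computes $x_T$ with at most $1+2pTm_T$ oracle calls.
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. With $\eta=1$ and $p$ chosen for a prescribed $\varepsilon$, the number of calls is
\[
O\big(N\log N\,\log^2(NS/\varepsilon)\big).
\]
By comparison, the same cutting-plane scheme applied to the searches of GFOM uses on the order of $N^2p$ calls.

\subsection{Example: non-smooth and smooth convex minimization}

Let $\norm{x_*}\le R$. The certificate of \cite[Lemma~3]{DT20} for $M$-Lipschitz functions has value $MR/\sqrt{N+1}$ and size $O(NMR)$. The certificate of \cite[Lemma~4]{DT20} for $L$-smooth functions has value $(1+o(1))LR^2/N^2$ and size $O(N^2LR^2)$.

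Take $\eta=1/\log_2N$ and $p=\lceil8\log_2N\rceil$. The limited-memory greedy method then searches subspaces of dimension $O(\log^3N)$. By Corollary~\ref{cor:universal}, its error on these two classes is at most
\[
(1+o(1))\frac{MR}{\sqrt T}\qquad\text{and}\qquad(1+o(1))\frac{LR^2}{T^2},
\]
respectively. Compression thus preserves the optimal leading constants. If only these two classes matter, the three-dimensional search of~\cite{DT20} is preferable. The gain here is that the same run also meets every other certified guarantee, including those for strongly convex functions at every condition number.

\section{Classes without interpolation conditions}\label{sec:general}

Proposition~\ref{prop:dual} relies on a semidefinite description of the class. We now show that a closure property is enough for certificates to exist, and that it also bounds their size. For a class $\cI$, let
\[
W_N(\delta)=\sup\{f(x_N)-f_*:\ f\in\cI,\ (x_i,g_i)_{i=0}^N\text{ a $\delta$-greedy sample of }f\}.
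\]
For $\delta=0$, this is the quantity through which GFOM is analyzed in \cite[Lemma~1]{DT20}. A positive $\delta$ allows for searches of finite accuracy.

\begin{definition}
A class $\cI$ is \emph{closed under orthogonal sums} if, for all $f^1,f^2\in\cI$ and $\theta\in(0,1)$, it contains the function
\[
f(u,v)=\theta f^1\big(u/\sqrt\theta\big)+(1-\theta)f^2\big(v/\sqrt{1-\theta}\big).
\]
\end{definition}

This operation preserves the condition $\norm{x_*}\le R$. By Jensen's inequality, it also preserves H\"older continuity of the gradient with exponent in $(0,1]$ and uniform convexity of degree at least $2$, with the same constants. Any combination of these conditions, taken over all dimensions, thus defines a closed class.

\begin{proposition}\label{prop:sums}
Let $\cI$ be closed under orthogonal sums, and suppose that some $f\in\cI$ has a $0$-greedy sample of length $N$. If $\delta>0$ and $W_N(\delta)<\infty$, then $\cI$ has a certificate of length $N$ and value $W_N(\delta)$ with
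\[
\sum_{i,j}|\beta_{i,j}|+\sum_{i,j}|\gamma_{i,j}|\le W_N(\delta)/\delta .
\]
\end{proposition}

\begin{proof}
To each sample, associate $v=f(x_N)-f_*$ and the list $r=(r_k)$ of the inner products that occur in the definition of a greedy sample. Samples of $f^1$ and $f^2$ give a sample of their orthogonal sum, namely
\[
x_i=\big(\sqrt\theta\,x_i^1,\sqrt{1-\theta}\,x_i^2\big),\qquad g_i=\big(\sqrt\theta\,g_i^1,\sqrt{1-\theta}\,g_i^2\big).
\]
Its pair $(v,r)$ is the convex combination of the two pairs with weights $\theta$ and $1-\theta$. Hence the set of all pairs $(v,r)$ is convex.

The number $W_N(\delta)$ is the supremum of $v$ on this set under the constraints $\pm r_k\le\delta$. A $0$-greedy sample satisfies these constraints strictly. By Lagrange duality, there are $\lambda_k^\pm\ge0$ such that all samples satisfy
\[
v\le W_N(\delta)+\sum_k(\lambda_k^+-\lambda_k^-)r_k-\delta\sum_k(\lambda_k^++\lambda_k^-).
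\]
Thus the numbers $\lambda_k^+-\lambda_k^-$ form a certificate. The bound on them follows by evaluating at the $0$-greedy sample, where $r=0$ and $v\ge0$.
\end{proof}

If the class is also $(\Delta,H)$-bounded, the results of Section~\ref{sec:methods} apply with
\[
\omega=W_N(\delta),\qquad S\le\Delta\big(2+(1+H)W_N(\delta)/\delta\big).
\]
So the accuracy $\delta$ of the searches enters the costs only through a logarithm.

One might hope to dispense with certificates altogether, by simulating GFOM efficiently on each function. The next result rules this out. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every large enough $N$, there are a number $\zeta\ge N^{-24}$ and a class $\cI$ of $2$-Lipschitz inputs, each with a first-order oracle and with $\{f\le f(0)\}$ inside the unit ball, such that:
\begin{enumerate}
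\item $W_N(\delta)\le2\delta$ for $0\le\delta\le\zeta$. In particular, every run of GFOM reaches a minimizer within $N$ steps.
\item Every method, deterministic or randomized, that makes at most $cN^2/\log^2N$ oracle calls has, on some $f\in\cI$, error at least $\zeta$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Had this class been closed under orthogonal sums, Proposition~\ref{prop:sums} with $\delta=\zeta/4$ and Theorem~\ref{thm:oracle} would have given an error below $\zeta$ in $O(N\log^3N)$ calls.

\section{Conclusion}\label{sec:ccl}

Every guarantee certified for GFOM on a quadratically bounded class can be attained, up to an arbitrarily small loss, by a fixed-step method with polylogarithmic memory. The information to be stored is the same for all classes. This yields one limited-memory greedy method and one black-box method that serve all certificates at once.

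The results have limits. They are not exact, since they cost $\eta N+1$ additional iterations and an error $\varepsilon$. They do not improve on the exactly optimal methods known for particular classes. They assume exact arithmetic, and our constants make the saving in memory effective only for large $N$. Theorem~\ref{thm:oracle} counts oracle calls and ignores the cost of computing centroids. We do not know whether $\eta$ can be taken to be zero, nor whether the logarithmic factors in $m_T$ are necessary.

\appendix

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

If $g_0=0$, the starting point is optimal, so assume $g_0\ne0$. By~\eqref{eq:q}, a subgradient $h$ at a point of norm at most $2D$ satisfies $\norm h^2\le2H(\Delta+2D\norm h)$. Since $HD^2\le\Delta$, we get
\[
\norm h\le4HD+\sqrt{2H\Delta}\le M:=6\sqrt{H\Delta},\qquad MD\le6\Delta .
\]

\paragraph{One iteration.}
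Fix $t$, and let $r$ be the minimum in step~3. By the minimax theorem,
\[
r=\max_{y\in Q_1}\min_l\inner{h_l}{y_l-y}\le4MD .
\]
We claim that $r\le4MD\,2^{-p}$. This is clear if $r\le0$, which covers the case of an early exit. Otherwise let $y'$ attain the maximum. The last set $Q_{l+1}$ contains $y'+\frac r{4MD}(Q_1-y')$. Gr\"unbaum's theorem~\cite{Gru60} states that each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Comparing volumes in $V_t$ gives $r/(4MD)\le(1-1/e)^{2p}\le2^{-p}$, as claimed. Thus
\begin{equation}\label{eq:res}
\sum_l\lambda_l\inner{h_l}{y_l-y}\le4MD\,2^{-p}\qquad\text{for all }y\in Q_1 .
\end{equation}

Let $z$ minimize $f$ on $V_t$. Then $\norm z\le D$, and $\inner{h_l}{y_l-z}\ge f(y_l)-f(z)\ge0$ for all $l$. Use~\eqref{eq:res} with $y=z-Du$, where $u\in V_t$ is a unit vector, and then with $y=0$. This gives
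\begin{equation}\label{eq:approx}
|\inner{g_t}{w}|\le4M2^{-p}\norm w\quad(w\in V_t),\qquad \sum_l\lambda_l\inner{h_l}{y_l}\le24\Delta\,2^{-p}.
\end{equation}

\paragraph{The whole run.}
For each $t\ge1$, let $(X_t,G_t)$ equal the pair $(y_l,h_l)$ of iteration $t$ with probability $\lambda_l$, independently for different $t$. Let $(X_0,G_0)=(0,g_0)$. Every realization is a sample of $f$, and $(X_t,G_t)$ has mean $(x_t,g_t)$.

Apply to this sample the compressed certificate that Theorem~\ref{thm:main} gives for the class $\{f\}$, and take expectations. By Jensen's inequality and independence,
\[
f(x_T)-f_*\le\omega+\varepsilon+\sum_{t=1}^T\Big(\inner{g_t}{w_t}+\hat\gamma_{t,t}\,\E\inner{G_t}{X_t}\Big),
\]
where $w_t\in V_t$ is formed from the means. We have $\norm{g_s}\le M$, $\norm{x_s}\le2D$ and $\hat\gamma_{t,t}>0$. By~\eqref{eq:approx} and the size bound of Theorem~\ref{thm:main}, the last sum is at most
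\[
2^{-p}\Big(144H\Delta\sum_{t,s}|\hat\beta_{t,s}|+48\Delta\sum_{t,s}|\hat\gamma_{t,s}|\Big)\le144\cdot2^{-p}\cdot3T(T+1)S=144\,\varepsilon .
\]
The number of oracle calls follows from $\dim V_t\le m_T$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Throughout, $N$ is large. Put
\[
n=\Big\lfloor\frac{N^2}{100\ln N}\Big\rfloor,\qquad d=n^{18},\qquad \zeta=n^{-12}.
\]
Let $A$ be a $d\times n$ matrix whose columns $a_1,\dots,a_n$ are independent with law $\mathcal N(0,I/d)$, and define
\[
f(x)=\max\{-\zeta,\ \norm x-1,\ \inner{a_1}x,\dots,\inner{a_n}x\}.
\]
The oracle returns the value and the gradient of the first active piece in this list. The second piece is never active at $0$, so this gradient exists.

\paragraph{Step 1: the class.}
Let $Z=\sqrt d\,(A^\top A-I)$, and let $\mathcal E$ be the event $\norm Z\le n^2$. The squared Frobenius norm of $Z$ has mean $n(n+1)$, so $\Prob(\mathcal E)\ge1-2/n^2$. On $\mathcal E$ we have $\norm{A^\top A-I}\le\kappa:=n^{-7}$.

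Call $A$ \emph{bad} if there are unit vectors $\theta_0,\dots,\theta_N\in\R^n$ with nonnegative entries such that
\begin{equation}\label{eq:bad}
|\inner{A\theta_i}{A\theta_j}|\le n^{-10}\qquad(i\ne j).
\end{equation}
We show that, with probability tending to one, $\mathcal E$ holds and $A$ is not bad.

Suppose that $\mathcal E$ and~\eqref{eq:bad} hold. For $i\ne j$, we then have $0\le\inner{\theta_i}{\theta_j}\le n^{-10}+\kappa<n^{-6}$ and $\theta_i^\top Z\theta_j\le\sqrt d\,n^{-10}=1/n$. Round all entries of the $\theta_i$ down to multiples of $n^{-3}$. The rounded vectors $\theta_i'$ have disjoint supports, and $\norm{\theta_i-\theta'_i}\le n^{-5/2}$. Hence
\[
\sqrt d\,\inner{A\theta_i'}{A\theta_j'}=\theta_i'^\top Z\theta_j'\le n^{-1}+2n^{-1/2},
\]
and the vectors $u_i=A\theta_i'/\norm{\theta_i'}$ satisfy
\begin{equation}\label{eq:neg}
\sqrt d\,\inner{u_i}{u_j}\le4n^{-1/2}\qquad(i\ne j).
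\end{equation}
Each coordinate is nonzero in at most one rounded vector. So there are at most $(1+(N+1)n^3)^n\le n^{5n}$ rounded systems.

Fix one such system. Its vectors $u_i$ are independent with law $\mathcal N(0,I/d)$. On $\mathcal E$, the Gram matrix $\Gamma_i$ of $u_0,\dots,u_{i-1}$ satisfies $\norm{\Gamma_i-I}\le\kappa$. Condition on $u_0,\dots,u_{i-1}$ with this property. The vector $(\sqrt d\,\inner{u_i}{u_j})_{j<i}$ then has law $\mathcal N(0,\Gamma_i)$, whose density is at most $(\frac{1+\kappa}{1-\kappa})^{i/2}$ times that of $\mathcal N(0,(1+\kappa)I)$. The conditional probability that~\eqref{eq:neg} holds for all $j<i$ is therefore at most
\[
\Big(\frac{1+\kappa}{1-\kappa}\Big)^{i/2}\Big(\frac12+4n^{-1/2}\Big)^i\le\Big(\frac23\Big)^i .
\]
Multiplying over $i$ and summing over the rounded systems, we get
\[
\Prob(\mathcal E\text{ and }A\text{ is bad})\le n^{5n}(2/3)^{N(N+1)/2}\le e^{N^2/10-N^2/5}\longrightarrow0 .
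\]

Let $\cI$ be the set of functions for which $\mathcal E$ holds and $A$ is not bad. They are $2$-Lipschitz, $f(0)=0$, and $\{f\le0\}$ lies in the unit ball. Their minimum is $-\zeta$. It is attained at $-\zeta A(A^\top A)^{-1}\mathbf 1$, whose norm is at most $2\zeta\sqrt n$.

\paragraph{Step 2: greedy samples.}
Let $\delta\le\zeta$, and suppose that a $\delta$-greedy sample of some $f\in\cI$ has $f(x_N)>f_*+2\delta$. For every $i$,
\[
f(x_i)\ge f(x_N)+\inner{g_N}{x_i-x_N}>f_*,
\]
so the constant piece is inactive at $x_i$. We can thus write $g_i=(1-\lambda_i)A\sigma_i+\lambda_iv_i$. Here $\sigma_i$ is in the unit simplex, $\norm{v_i}\le1$, and $\lambda_i\in[0,1]$ is the weight of the piece $\norm x-1$. Since only active pieces carry weight, $\inner{g_i}{x_i}=f(x_i)+\lambda_i$. Hence $\lambda_i\le\delta+\zeta\le2\zeta$.

It follows that $\norm{g_i-A\sigma_i}\le6\zeta$, and so $|\inner{A\sigma_i}{A\sigma_j}|\le25\zeta$ for $i\ne j$. As $\norm{\sigma_i}\ge n^{-1/2}$, the vectors $\theta_i=\sigma_i/\norm{\sigma_i}$ satisfy~\eqref{eq:bad}. This contradicts the definition of $\cI$ and proves the first claim.

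\paragraph{Step 3: black-box methods.}
Consider a deterministic method that makes $k\le n/(4\log_2(n+2))$ calls. Fix a sequence of $k$ labels among the $n+2$ pieces. Let $x$ be the output of the method when its calls are answered with the values and gradients of these pieces. (For the second piece at $0$, use the subgradient $0$.)

The point $x$ depends on at most $k$ columns of $A$. The other columns are independent of it and symmetric. The probability that they all have a negative inner product with $x$ is thus at most $2^{k-n}$. The actual run corresponds to one of the $(n+2)^k$ sequences, so its output satisfies $f(x)<0$ with probability at most
\[
(n+2)^k\,2^{k-n}\le2^{-n/2}.
\]
By averaging, the same bound holds for randomized methods. Since $\Prob(f\in\cI)\ge1/2$, there is an $f\in\cI$ on which the output satisfies $f(x)\ge0=f_*+\zeta$ with probability at least $1-2^{1-n/2}$. Finally, $n/(4\log_2(n+2))$ is of order $N^2/\log^2N$. \qed

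\end{document}
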